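# The Continuum Limit of Path-Based Spectral Clustering: Cluster Trees, Percolation, and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large sample limit of spectral clustering with the longest-leg path distance (LLPD), answering a question of Little, Maggioni and Murphy. The data are $n$ samples from a continuous density on a manifold of dimension $d\ge2$ in $\mathbb R^D$, together with up to order $n^{D/d}$ uniform outliers. At kernel scales of order $n^{-1/d}$, we prove that the eigenvalues and eigenvectors of the denoised LLPD Laplacian converge. The limit is not a partial differential equation. It lives on the cluster tree of the density, which carries a mass determined by percolation. When the tree is finite, the limit is a Sturm–Liouville problem and obeys the one-dimensional Weyl law for every $d$. For clean data without denoising, convergence holds at all such scales when $d\ge3$, and there is a sharp bandwidth threshold when $d=2$. The proofs rest on a limit theorem for the LLPD itself, and on subcritical and supercritical estimates for continuum percolation with a defect plane.

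## 1 Introduction

A clustering algorithm is run on a sample, but it is meant to say something about the population. For spectral clustering with Euclidean distances this link is well understood. As the sample grows and the kernel scale shrinks, the rescaled graph Laplacian converges to an elliptic operator (García Trillos and Slepčev, 2018). That operator also explains a weakness of the method: a long, thin cluster has small eigenvalues of its own and tends to be split.

The *longest-leg path distance* (LLPD) avoids this weakness by charging a path only for its longest step. Little, Maggioni and Murphy (2020) proved that LLPD spectral clustering recovers well-separated low-dimensional clusters among many outliers. Their kernel scale exceeds all within-cluster distances, so the weight matrix is nearly block constant. They left open whether the method is consistent, and asked whether it converges to a partial differential equation. Behind this is a basic question: what does the method estimate when the clusters are not separated?

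The usual approach to continuum limits does not apply, because the rescaled LLPD between two sample points stays random as $n\to\infty$. Outliers add a second difficulty. When their spacing is comparable to that of the cluster points, paths through them change the distance at leading order. This article resolves both difficulties and identifies the limit.

### 1.1 Summary of Results

We make three contributions.

First, we find the *large sample form of the LLPD*. For all but a vanishing fraction of the relevant pairs, the rescaled distance is asymptotically the maximum of three numbers: a random escape radius at each endpoint, and a deterministic bottleneck between them. This holds with up to order $n^{D/d}$ outliers.

Second, we prove *spectral convergence of the LLPD Laplacian* to an explicit operator. We also determine when denoising is needed for data without outliers. It is not needed if $d\ge3$. If $d=2$, it is needed below the bandwidth $(\pi n f_{\min})^{-1/2}$ and not above it.

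Third, we show that *the limit is a Sturm–Liouville problem on the cluster tree*. Its spectrum is unchanged by volume-preserving deformations of the data, so the insensitivity of the method to cluster shape becomes exact in the limit.

**Article outline.** Section 2 reviews earlier work and the tools we use. Section 3 states the model and the results. Section 4 analyzes the LLPD, and Section 5 analyzes the Laplacian. Section 6 lists open questions. Two estimates of Peierls type are proved in Appendix A.

### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M,\ f,\ \mathrm{vol}$ | Manifold, density, $d$-dimensional volume |
| $n,\ \tilde n,\ \epsilon$ | Number of cluster points, number of outliers, $n^{-1/d}$ |
| $\nu$ | Limiting intensity of outliers at scale $\epsilon$ |
| $G_r(Y)$ | Graph on $Y$ joining points at distance at most $r$ |
| $\rho_{\ell\ell},\ \beta_k$ | LLPD, and LLPD to the $k$th LLPD-nearest neighbor |
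| $r_*,\ \Theta_r$ | Local critical radius, local density of percolating points |
| $[A]$ | The measure $n^{-1}\sum_{x\in A}\delta_x$ |
| $B(z,r),\ Q_L$ | Closed ball, and the cube $[-L,L]^D$ |
| $v_d$ | Volume of the unit ball of $\mathbb R^d$ |
| $a\vee b,\ a\wedge b$ | Maximum, minimum |

A *chain* is a path in $G_r(Y)$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2 Background

### 2.1 LLPD Spectral Clustering

For a finite set $X$, the LLPD $\rho_{\ell\ell}(x,y)$ is the least $r$ for which $x$ and $y$ are connected in $G_r(X)$. Hence $\beta_k(x)\le r$ exactly when the component of $x$ in $G_r(X)$ has more than $k$ points.

The algorithm of Little et al. (2020) first discards the points with $\beta_{k_{\rm nse}}(x)>\theta$. It recomputes the LLPD on the remaining set $X_{\rm den}$ and forms
$$W_{xy}=e^{-\rho_{\ell\ell}(x,y)^2/\sigma^2},\qquad \deg(x)=\sum_yW_{xy},\qquad (L_{\rm SYM})_{xy}=\delta_{xy}-\frac{W_{xy}}{\sqrt{\deg(x)\deg(y)}}.$$
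The matrix $W$ is a mixture, over $r$, of the matrices $\mathbf 1\{\rho_{\ell\ell}(x,y)\le r\}$. These are block diagonal with blocks of ones, so $W$ is positive semidefinite. The eigenvalues $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$ of $L_{\rm SYM}$ therefore lie in $[0,1]$. The *eigengap statistic* is $\hat K=\arg\max_k(\lambda_{k+1,n}-\lambda_{k,n})$.

### 2.2 Continuum Limits and Cluster Trees

Von Luxburg, Belkin and Bousquet (2008) proved consistency of spectral clustering for a fixed kernel. For path distances that use the $\ell^p$ norm of the legs with $p<\infty$, García Trillos, Little, McKenzie and Murphy (2024) obtained an elliptic limit. The LLPD is the case $p=\infty$.

The *cluster tree* of a density consists of the components of its superlevel sets. Hartigan (1981) and Penrose (1995) related these components to the large clusters of single linkage through continuum percolation. Our Proposition 4.5 extends that relation to a manifold surrounded by outliers. Consistent estimators of the tree were given by Chaudhuri and Dasgupta (2010).

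Finite ultrametric matrices are known to be Green matrices of Markov chains (Dellacherie, Martínez and San Martín, 2014), and this idea underlies Section 5.4. Morán Ledezma (2026) studies the spectra of graphs sampled from a prescribed ultrametric kernel. In our setting the ultrametric is itself computed from the sample.

### 2.3 Percolation

Percolation with a defect plane has been studied on the lattice. Iliev, Janse van Rensburg and Madras (2015) describe its phase diagram, and de Lima, Martineau, Sanna and Valesin (2022) prove approximation by slabs. We need continuum counterparts and prove them in Section 4. The subcritical argument adapts the method of Duminil-Copin and Tassion (2016); see also Ziesche (2018). The supercritical argument adapts that of Grimmett and Marstrand (1990).

We use the following standard facts.

**(T1)** For $j\ge2$, the graph $G_1$ on a homogeneous Poisson process in $\mathbb R^j$ has a critical intensity $\alpha_j\in(0,\infty)$. Below it, the size of the component of an added point has an exponential tail (Penrose, 2003, Chapters 9 and 10).

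**(T2)** Poisson processes satisfy the Mecke formula and the Harris–FKG inequality. For a finite measure $\mu$ and an increasing event $E$,
$$\frac{d}{d\tau}\mathbb P_{\tau\mu}(E)=\mathbb E_{\tau\mu}\,\mu\{y:\mathcal P\notin E,\ \mathcal P\cup\{y\}\in E\}.$$
See Last and Penrose (2017, Chapters 4, 19 and 20).

**(T3)** Suppose a Poisson process is revealed in successive regions, each determined by what has already been seen. Conditionally on this history, it is Poisson with its original intensity in the unrevealed region. We apply this to breadth-first search of a component.

## 3 Major Contributions

### 3.1 Motivating Example

Take a density with two modes and no outliers, and let $r$ grow in the graph $G_{r\epsilon}(X)$. Near a location $x$, a macroscopic component appears when $f(x)r^d$ passes $\alpha_d$. One such component is born at each mode. The two spread out and merge when the saddle becomes supercritical, so their history is a tree shaped like the letter Y.

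A sample point joins one of these components at a random radius that depends on its immediate surroundings. This assigns the point a position on the tree. The LLPD between two points is the height at which their positions merge. The Laplacian therefore sees the tree, together with the distribution of positions on it.

### 3.2 Data Model and Limit Objects

**Definition 3.1 (Data).** Let $2\le d<D$. Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional $C^1$ submanifold, possibly disconnected and possibly with boundary. Assume it lies in the interior of a compact set $\mathcal X$. Let $f$ be a continuous, positive probability density on $\mathcal M$.

The data $X$ consist of $n$ samples from $f$ and $\tilde n$ uniform samples from $\mathcal X$, all independent. With $\epsilon=n^{-1/d}$, we assume
$$\tilde n\,\epsilon^D/|\mathcal X|\to\nu\in[0,\infty).$$

Thus $\nu=0$ covers every $\tilde n=o(n^{D/d})$. At scale $\epsilon$, the data look like the following process.

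**Definition 3.2 (Flat model).** Let $H=\mathbb R^d\times\{0\}\subset\mathbb R^D$. For $a>0$ and $b\ge0$, let $\mathcal P_{a,b}$ be a Poisson process with intensity $\mu_{a,b}=a\,\mathrm{vol}|_H+b\,dz$. Let $p_z(a,b,r)$ be the probability that $z$ lies in an infinite component of $G_r(\mathcal P_{a,b}\cup\{z\})$. Put
$$r_c(a,b)=\inf\{r:p_0(a,b,r)>0\},\qquad \bar r(b)=(\alpha_D/b)^{1/D},$$
with $\bar r(0)=\infty$. For $r<\bar r(b)$, put
$$\Theta(a,b,r)=a\,p_0(a,b,r)+b\int_{H^\perp}p_z(a,b,r)\,dz .$$

The radius $\bar r(b)$ is where the outliers begin to percolate on their own. The quantity $\Theta$ is the number of points in infinite components per unit volume of $H$.

On the manifold, write $\bar r=\bar r(\nu)$ and
$$r_*(x)=r_c(f(x),\nu),\qquad \Theta_r(x)=\Theta(f(x),\nu,r),\qquad U_r=\{x\in\mathcal M:r_*(x)<r\}.$$
By Lemma 4.1, $r_*$ is a continuous nonincreasing function of $f$. Hence each $U_r$ is a superlevel set of $f$. If $\nu=0$, then $r_*=(\alpha_d/f)^{1/d}$.

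Define the bottleneck function and its extension to pairs (location, radius) by
$$\rho_*(x,y)=\inf_\gamma\max_{z\in\gamma}r_*(z),\qquad \varrho\big((x,r),(y,r')\big)=r\vee r'\vee\rho_*(x,y).$$
The infimum is over paths in $\mathcal M$ from $x$ to $y$, and it is infinite if there is none. Both functions are continuous with values in $[0,\infty]$. Define a measure $\mathfrak m$ on $\mathcal M\times(0,\bar r)$ by
$$\mathfrak m(A\times(0,r])=\int_A\Theta_r\,d\mathrm{vol}.$$

Call $r\in(0,\bar r)$ *regular* if $\mathfrak m(\mathcal M\times\{r\})=0$ and $\rho_*(x,y)\ne r$ for all $x,y\in U_r$. All but countably many radii are regular. Indeed, if $\rho_*(x,y)=r$ with $x,y\in U_r$, this remains true when $x$ and $y$ move within their components of $U_r$. They can therefore be taken from a fixed countable dense set.

We use the bandwidth $\sigma=s\epsilon$ with $s>0$ fixed, and write $h(r)=e^{-r^2/s^2}$.

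**Definition 3.3 (Limit operator).** Fix a regular $t$ and $\kappa>0$. The *mass* of a component $U$ of $U_t$ is $\int_U\Theta_t\,d\mathrm{vol}$. Assume that no component has mass exactly $\kappa$, and that the components with larger mass are $U^1,\dots,U^K$, with $K\ge1$. On $\Omega=(\bigcup_lU^l)\times(0,t]$, set
$$w=h(\varrho)\,\mathbf 1\{\varrho\le t\},\qquad \mathcal D(\xi)=\int_\Omega w(\xi,\xi')\,\mathfrak m(d\xi'),$$
$$\mathcal L\phi(\xi)=\phi(\xi)-\int_\Omega\frac{w(\xi,\xi')\,\phi(\xi')}{\sqrt{\mathcal D(\xi)\mathcal D(\xi')}}\,\mathfrak m(d\xi').$$
If $\nu=0$ and $\mathcal M$ is connected, we also allow $t=\infty$, with $\Omega=\mathcal M\times(0,\infty)$.

Whenever we prove convergence, $I-\mathcal L$ is compact and positive semidefinite on $L^2(\Omega,\mathfrak m)$. We write $\lambda_1\le\lambda_2\le\cdots$ for the min–max eigenvalues of $\mathcal L$. They increase to $1$.

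### 3.3 Overview of Main Results

Fix any sequence with $\log n\ll k_n\ll n$, and put $R(x)=\beta_{k_n}(x)/\epsilon$. This is the escape radius of $x$. Let $\bar x$ be a nearest point of $\mathcal M$, and set
$$\iota(x)=(\bar x,R(x)),\qquad X_r=\{x\in X:R(x)\le r\}.$$
The sequence $k_n$ is used only to describe the limit.

**Theorem 3.4 (Limit of the LLPD).** *Let $t$ be regular. Then, in probability,*

*(i) $n^{-1}\sum_{x\in X_t}\delta_{\iota(x)}$ converges weakly to the restriction of $\mathfrak m$ to $\mathcal M\times(0,t]$;*

*(ii) $\displaystyle \frac1{n^2}\sum_{x,y\in X_t}\Big|\,t\wedge\frac{\rho_{\ell\ell}(x,y)}{\epsilon}-t\wedge\big(R(x)\vee R(y)\vee\rho_*(\bar x,\bar y)\big)\Big|\to0.$*

We say that $L_{\rm SYM}$ *converges spectrally* to $\mathcal L$ if the following hold in probability.

- For every $k$, $\lambda_{k,n}\to\lambda_k$.
- If $\mathcal L\phi=\lambda\phi$ with $\lambda<1$, then $n^{-1}\sum_x|\phi_n(x)-\phi(\iota(x))|^2\to0$ for some vectors $\phi_n$ in the span of the eigenvectors of $L_{\rm SYM}$ with indices $\{k:\lambda_k=\lambda\}$.

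Here $\phi$ is the continuous version of the eigenfunction, extended by zero outside $\Omega$.

**Theorem 3.5 (Consistency with outliers).** *Let $t<\infty$ and $\kappa$ be as in Definition 3.3. Denoise with $\theta=t\epsilon$ and $k_{\rm nse}=\lceil\kappa n\rceil$. Then, for every $s>0$, $L_{\rm SYM}$ converges spectrally to $\mathcal L$.*

Admissible $t$ and $\kappa$ exist whenever $\nu<\alpha_D(f_{\max}/\alpha_d)^{D/d}$. The restriction $t<\bar r$ is essential. For $t>\bar r$, the outliers form a component with order $\tilde n\gg n$ points (Penrose, 2003, Chapter 10), and this component survives denoising.

**Theorem 3.6 (Consistency without denoising).** *Let $\tilde n=0$, let $\mathcal M$ be connected and without boundary, and form $L_{\rm SYM}$ on all of $X$.*

*(i) If $d\ge3$, or if $d=2$ and $\pi s^2f_{\min}>1$, then $L_{\rm SYM}$ converges spectrally to $\mathcal L$ with $t=\infty$.*

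*(ii) If $d=2$ and $\pi s^2f_{\min}<1$, then $\lambda_{k,n}\to0$ in probability for every $k$.*

We now describe the limit. Let $\mathcal T$ be the set of pairs $(F,r)$, where $r\le t$ is finite and $F$ is a component of $\{r_*\le r\}$ that meets $\bigcup_lU^l$. We call $r$ the *height*, and write $(F,r)\preceq(F',r')$ if $r\le r'$ and $F\subset F'$. This is the cluster tree of $f$, indexed by critical radius and cut into $K$ trees at height $t$. For $t=\infty$ we keep the whole tree.

The measure $\mathfrak m$ is carried by the points $(x,r)$ with $r\ge r_*(x)$. Each such point determines an element of $\mathcal T$, so we may regard $\mathfrak m$ as a measure on $\mathcal T$. The mass at or below $(F,r)$ is
$$M(F,r)=\int_F\Theta_r\,d\mathrm{vol}.$$
Call $\mathcal T$ *finite* if it is a union of finitely many ancestral lines. This holds if $f$ has finitely many local maxima, or if $f$ is locally constant. A finite tree has finitely many edges. Primes denote derivatives in $r$ along them.

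**Theorem 3.7 (The limit equation).** *Assume the setting of Theorem 3.5 or Theorem 3.6(i). Every eigenfunction of $\mathcal L$ with eigenvalue $\lambda<1$ is a function on $\mathcal T$. If $\mathcal T$ is finite, the following also hold.*

*(i) The equation $\mathcal L\phi=\lambda\phi$ holds if and only if $v=\mathcal D^{1/2}\phi$ has a bounded continuous version on $\mathcal T$ that solves*
$$-\Big(\frac{v'}{|h'|}\Big)'=\frac1{1-\lambda}\,\frac v{\mathcal D}\,\mathfrak m \tag{3.1}$$
*on each edge in the sense of measures, with the following conditions on the flux $J=-v'/|h'|$.*

- *Just above a leaf or branch point, $J$ equals the sum of the fluxes just below it, plus any atom of the right side of (3.1) there.*
- *At each root, $v=h(t)J$. If $t=\infty$, this is read as $v\to0$.*

*(ii) The eigenvalues satisfy*
$$\lim_{k\to\infty}k\sqrt{1-\lambda_k}=\frac1\pi\int_{\mathcal T}\sqrt{\frac{|h'|\,M'}{\mathcal D}}\;dr\ \in(0,\infty).$$

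The spectral parameters $(1-\lambda_k)^{-1}$ thus grow like $k^2$ in every dimension. Those of a second order elliptic operator on $\mathcal M$ grow like $k^{2/d}$.

**Corollary 3.8.** *(i) For fixed $d,D,\nu$, the limiting spectrum is unchanged if $(\mathcal M,f)$ is carried to another such pair by a volume-preserving homeomorphism.*

*(ii) In Theorem 3.5, $\lambda_1=\dots=\lambda_K=0$ and $\lambda_{K+1}\ge h(t)$. If $h(t)>1/2$, then $\hat K=K$ w.h.p.*

Part (ii) needs no gap in the support. The sets $U^l$ may lie on one connected manifold, with only shallow valleys of $f$ between them.

## 4 Large Sample Analysis of LLPD

We study the flat model first and then transfer the results to the manifold. When the radius is $1$, we write $A^+$ for the closed $1$-neighborhood of $A$. A *bulk component* is a component formed without using any Poisson point of $H$.

### 4.1 The Flat Model

Write $\Theta^-(a,b,r)=\lim_{r'\uparrow r}\Theta(a,b,r')$. Let $I$ be the set of points in infinite components of $G_r(\mathcal P_{a,b})$.

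**Lemma 4.1.** *(i) We have $0<r_c(a,b)\le\bar r(b)\wedge(\alpha_d/a)^{1/d}$, and $r_c$ is continuous and nonincreasing in $a$.*

*(ii) On $\{r<\bar r(b)\}$, the function $\Theta$ is finite, nondecreasing in each variable and upper semicontinuous. It vanishes for $r<r_c$ and is positive for $r>r_c$. Moreover*
$$\Theta^-(a,b,r)=\lim_{\tau\uparrow1}\Theta(\tau^da,\tau^Db,\tau r), \tag{4.1}$$
*and $\Theta^-$ is lower semicontinuous in $a$.*

*(iii) Let $r<\bar r(b)$. As $L\to\infty$, the measure $L^{-d}\sum_{z\in I\cap Q_L}\delta_{z/L}$ converges weakly in probability to $\Theta\,\mathrm{vol}|_{H\cap Q_1}$. If $k_L/\log L\to\infty$, then only $o_{\mathbb P}(L^d)$ points of $Q_L$ lie in finite components with more than $k_L$ points.*

*Proof.* Dilating space gives
$$r_c(\tau^da,\tau^Db)=r_c(a,b)/\tau,\qquad \Theta(\tau^da,\tau^Db,r/\tau)=\tau^d\,\Theta(a,b,r). \tag{4.2}$$

(i) The expected number of self-avoiding chains of $j$ steps from $0$ is at most $(\sup_z\mu_{a,b}(B(z,r)))^j$. Hence $r_c>0$. The upper bound follows by deleting one of the two parts of the process. For $\tau>1$, monotonicity and (4.2) give $r_c(a,b)/\tau\le r_c(\tau^da,b)\le r_c(a,b)$, which proves continuity.

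(ii) By (T1), the bulk component of $z$ is finite, and it comes within $r$ of $H$ with probability at most $Ce^{-c\,\mathrm{dist}(z,H)}$. This bounds $p_z$, so $\Theta$ is finite. It also shows that every infinite component contains points of $H$. By the Mecke formula, $p_0=0$ therefore implies $\Theta=0$.

The probability that the component of $z$ has more than $k$ points depends on a bounded region. It is continuous as $(a,b,r)$ decreases to a limit. Since $p_z$ is the infimum of these probabilities, $p_z$ and $\Theta$ have the same property. With monotonicity, this gives upper semicontinuity.

Equation (4.1) follows from (4.2). For $a'\ge\tau^da$ we have $\Theta^-(a',b,r)\ge\Theta(\tau^da,\tau^Db,\tau r)$, which gives lower semicontinuity.

(iii) The projection of $I$ onto $H$ is a stationary ergodic point process of intensity $\Theta$. The part coming from points farther than $T$ from $H$ has intensity $O(e^{-cT})$. The first claim now follows from the ergodic theorem.

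For the second claim, the expected number of points of $Q_L$ whose bulk component has more than $k_L$ points is $O(L^De^{-ck_L})=o(1)$. Every other point to be counted has a bulk component that comes within $r$ of $H$. The probability of this, together with a finite component of size above $k_L$, tends to zero and is dominated by $Ce^{-c\,\mathrm{dist}(z,H)}$. Apply the Mecke formula. ∎

### 4.2 Below the Critical Radius

**Proposition 4.2.** *Let $r<r_c(a,b)$. There are $a'>a$, $b'>b$ and $r'>r$ such that*
$$q(N):=\sup_z\,\mathbb P\big(z\text{ is joined in }G_{r'}(\mathcal P_{a',b'}\cup\{z\})\text{ to a point outside }B(z,N)\big)=O(N^{-D-1}).$$

*Proof.* Choose $r'\in(r,r_c)$ and rescale so that $r'=1$. Put $\mu=\mu_{a,b}$. Then $b<\alpha_D$. By (4.2), there is $\delta>0$ such that $0$ does not percolate at intensity $(1+\delta)\mu$.

For a bounded Borel set $S\ni0$, let $C_S$ be the component of $0$ in $G_1((\mathcal P\cap S)\cup\{0\})$. Put
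$$\varphi_\mu(S)=\mathbb E_\mu\,\mu(C_S^+\setminus S).$$

*Step 1: $\inf_S\varphi_\mu(S)=0$.* Let $\Lambda$ be the open ball of radius $N>1$ about $0$. Let $Z$ consist of $\Lambda^c$ and the points of $\mathcal P\cap\Lambda$ joined to $\Lambda^c$ by a chain. Put $S=\mathbb R^D\setminus Z^+$, and let $E_N$ be the increasing event $\{0\notin S\}$.

Given $Z$, the process in $S$ is Poisson, by (T3). If $0\in S$, adding any point of $C_S^+\setminus S$ produces $E_N$. So for $\tau\in[1,1+\delta]$, (T2) and monotonicity give
$$\frac d{d\tau}\mathbb P_{\tau\mu}(E_N)\ge\mathbb E_{\tau\mu}\big[\mathbf 1_{\{0\in S\}}\,\tau^{-1}\varphi_{\tau\mu}(S)\big]\ge\big(1-\mathbb P_{(1+\delta)\mu}(E_N)\big)\inf_S\varphi_\mu(S).$$
Integrate in $\tau$ and let $N\to\infty$. Since $\mathbb P_{(1+\delta)\mu}(E_N)\to0$, the infimum vanishes.

*Step 2: a recursion.* Fix $b_0\in(b,\alpha_D)$. Consider $\mu'=\mu_{a',b'}$ with $a'\le2a$ and $b'\le b_0$. Let $q_0(N)$ be the probability in the statement for $z=0$.

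Suppose $S\subset B(0,L)$ and $N>L+1$. Take a self-avoiding chain from $0$ that leaves $B(0,N)$, and let $y$ follow its last point in $C_S$. Then $y\in C_S^+\setminus S$, and the rest of the chain avoids $C_S$. Given $C_S$, the remaining points form a Poisson process of intensity at most $\mu'$. The Mecke formula gives
$$q_0(N)\le\varphi_{\mu'}(S)\,q(N-L-1).$$

Now start from any $z$, and replace $C_S$ by the bulk component $C$ of $z$. The next point $y$ lies in $C^+\cap H$. By (T1), $\mathbb E\,\mu'(C^+\cap H)\le C_1$, and $C$ leaves $B(z,N/2)$ with probability at most $C_2e^{-cN}$. These constants do not depend on $S$, $a'$ or $b'$. Therefore
$$q(N)\le C_2e^{-cN}+C_1\,q_0(N/2-1).$$

By Step 1, choose $S$ with $C_1\varphi_\mu(S)<4^{-D-2}$. Since $S$ is bounded, $\varphi_{\mu'}(S)$ is continuous in $(a',b')$. The inequality therefore persists for some $a'>a$ and $b'>b$. For large $N$ we obtain
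$$q(N)\le C_2e^{-cN}+4^{-D-2}q(N/4),$$
so $N^{D+1}q(N)$ is bounded. ∎

### 4.3 Above the Critical Radius

We must show that points which percolate are joined inside a finite box. Long connections cannot be allowed to leave the box, because the density on $\mathcal M$ varies.

**Proposition 4.3.** *Let $r_c(a,b)<r<\bar r(b)$ and $\delta>0$. Let $\mathcal P'$ be the union of $\mathcal P=\mathcal P_{a,b}$ and an independent Poisson process of intensity $\delta\mu_{a,b}$. Define $I$ from $\mathcal P$. Then some component of $G_r(\mathcal P'\cap Q_L)$ contains all but $o_{\mathbb P}(L^d)$ points of $I\cap Q_L$.*

Rescale so that $r=1$. Put $\mu=\mu_{a,b}$ and $\gamma=\delta/(3+(9d)^d)$. For $y\in H$, let $\Delta(y,m)=H\cap B(y,m)$.

A point set $\zeta\subset H$ *fills* a disc if every point of the disc is within $1/4$ of $\zeta$. The points of $\zeta$ within $1/4$ of the disc are then connected in $G_1$; we call them the *filling points*. Call $y\in H$ a *seed* for $\zeta$ if $\zeta$ fills $\Delta(y,m)$.

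**Lemma 4.4.** *Let $\zeta$ be an independent Poisson process of intensity $\gamma\mu|_H$. For every $\eta>0$ there are $m\ge1$ and $\ell_0$ such that the following hold for all $\ell\ge\ell_0$.*

*(i) For any $z$, the probability that $z$ is joined to a point outside $B(z,\ell)$, while its component inside $B(z,\ell)$ contains no seed, is at most $\eta$.*

*(ii) If $y,v\in H$ and $|y-v|=\ell$, then with probability at least $1-\eta$ there is a chain in $\mathcal P\cap B(y,\ell)$ from a point of $\Delta(y,m)$ to a seed in $\Delta(v,\ell/(8d))$.*

*Proof.* By (T1), w.h.p. as $\ell\to\infty$, all bulk components meeting a given ball of radius $\ell$ have at most $\sqrt\ell$ points. Fix $m$ and $c>0$. On this event, any chain in the ball with diameter at least $c\ell$ contains at least $c'\sqrt\ell$ points of $H$ that are pairwise more than $2m+2$ apart. Given $\mathcal P$, these points are seeds independently, each with the same positive probability. Thus any such chain, selected using only $\mathcal P$, contains a seed w.h.p. This proves (i) for every fixed $m$.

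For (ii), take $y=0$. For a unit vector $u\in H$, let $E_u$ be the following increasing event: some chain in $\mathcal P\cap B(0,\ell)$ starts in $\Delta(0,m)$ and has a subchain of diameter at least $\ell/(64d)$ inside $B(\ell u,\ell/(8d))$. By rotation invariance, $\mathbb P(E_u)$ does not depend on $u$.

Let $u_1,\dots,u_j$ be a $1/(64d)$-net of the unit sphere of $H$. Suppose that $I$ meets $\Delta(0,m)$ and that the bulk components are small, as above. Follow an infinite chain from $\Delta(0,m)$ until just before it first leaves $B(0,\ell)$. Its last point is within $\sqrt\ell+1$ of $H$, and hence within $\ell/(32d)$ of some $\ell u_i$. So $E_{u_i}$ occurs. By the Harris–FKG inequality,
$$\mathbb P(E_u^c)^j\le\mathbb P\big(I\cap\Delta(0,m)=\emptyset\big)+o(1).$$
By ergodicity, $I$ meets $H$ almost surely. We can therefore fix $m$ so that $\mathbb P(E_u^c)\le\eta/2$ for all large $\ell$. Take $u=v/\ell$, and apply the first paragraph to the subchain. ∎

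*Proof of Proposition 4.3.* Fix a small $\eta>0$, take $m$ and $\ell_0$ from Lemma 4.4, and fix $N\ge2\ell_0+12(m+1)$. Let $\mathbb V=N\mathbb Z^d\cap Q_{L-4dN}$, viewed as a lattice cube in $H$. For $v\in\mathbb V$, let $\Lambda_v=B(v,4dN)$.

Each point of space lies in at most $(9d)^d$ of these balls. We may therefore assume that $\mathcal P'\setminus\mathcal P$ contains the following independent Poisson processes:

- $\zeta^0,\zeta^1,\zeta^2$, each of intensity $\gamma\mu|_H$;
- $\omega_v$ for $v\in\mathbb V$, of intensity $\gamma\mu|_{\Lambda_v}$.

*Step 1: an exploration.* Fix $z\in Q_{L-10dN}$. We grow a connected set $C\ni z$, and reveal $\mathcal P$ only inside $C^+$.

Start with the component of $z$ in $(\mathcal P\cap B(z,N))\cup\{z\}$. If it contains no seed for $\zeta^0$, stop. Otherwise choose such a seed $y$ and add its filling points to $C$. Now $\Delta(y,m)\subset C^+$.

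To *test* a site $v$, add to $C$ by breadth-first search all points joined to it through
$$(\mathcal P\cap\Lambda_v)\cup\omega_v\cup(\zeta^1\cap\Delta(v,N/3)).$$
The test *succeeds* if afterwards $C^+\supset\Delta(y',m)$ for some $y'\in\Delta(v,N/4)$. First test a site whose distance from $y$ lies in $[N/2,2dN]$. Then test untested neighbors of successful sites, one at a time, for as long as possible.

*Step 2: each test fails with conditional probability at most $\eta^\gamma$.* Condition on the history before $v$ is tested. There is a disc $\Delta(y,m)\subset C^+$ with $N/2\le|y-v|\le2dN$. The processes $\mathcal P\setminus C^+$, $\omega_v$ and $\zeta^1\cap\Delta(v,N/3)$ are unrevealed.

Let $\Sigma$ be the set of seeds for $\zeta^1$ in $\Delta(v,N/4)$. Let $A$ be the set of locations in $C^+\cap\Lambda_v$ that either lie in $\Sigma$, or start a chain that continues in $(\mathcal P\cap\Lambda_v)\setminus C^+$ and ends in $\Sigma$.

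For comparison, complete $\mathcal P\setminus C^+$ with an independent Poisson process of intensity $\mu$ on $C^+$. The result has the unconditioned law of $\mathcal P$. If it contains the chain of Lemma 4.4(ii), then the last point of that chain in $C^+$ lies in $A$. Hence $\mathbb E\,e^{-\mu(A)}\le\eta$.

The actual test succeeds whenever $\omega_v$ has a point in $A$. By Jensen's inequality, it fails with probability at most $\mathbb E\,e^{-\gamma\mu(A)}\le\eta^\gamma$.

*Step 3: joining two explorations.* Each site is tested at most once. By sequential coupling, the successful sites contain the open cluster of the first site in independent site percolation on $\mathbb V$ with parameter $1-\eta^\gamma$. By Lemma A.1 and Markov's inequality, at least two thirds of the sites succeed, except with probability $C\eta^{c\gamma}$.

Run the exploration separately from two points $z,z'\in Q_{L-10dN}$, using the same processes. If both succeed at two thirds of the sites, they have at least $|\mathbb V|/3$ successful sites in common. The process $\zeta^2$ is independent of both runs. It fills the discs $\Delta(v,N/3)$ independently, each with a fixed positive probability. One filled disc at a common site joins the two explored sets.

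Using Lemma 4.4(i) for the start of each run, we obtain a bound that is uniform in $z$ and $z'$. The probability that each is joined in $\mathcal P$ to distance more than $N$, but that they are not joined through $\mathcal P'\cap Q_L$, is at most
$$2\eta+2C\eta^{c\gamma}+o(1)\qquad(L\to\infty). \tag{4.3}$$

*Step 4: counting.* Fix $T$, and let $I_T$ be the set of points of $I\cap Q_L$ within distance $T$ of $H$. Apply the Mecke formula for pairs. Pairs closer than $2N+2$, or with a point outside $Q_{L-10dN}$, contribute $o(L^{2d})$. For all other pairs, (4.3) applies. Since $\eta$ is arbitrary, the expected number of pairs in $I_T$ that are not joined in $G_1(\mathcal P'\cap Q_L)$ is $o(L^{2d})$.

If a partition of a finite set separates $P$ ordered pairs, its largest class omits at most $\sqrt P$ points. So one component contains all but $o_{\mathbb P}(L^d)$ points of $I_T$. The remaining points of $I\cap Q_L$ have expected number $O(e^{-cT}L^d)$. Let $T\to\infty$. ∎

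### 4.4 Macroscopic Components on the Manifold

**Proposition 4.5.** *Let $r$ be regular. Then $[X_r]\to\Theta_r\,\mathrm{vol}$ weakly in probability, and $\Theta_r=0$ almost everywhere outside $U_r$.*

*For each component $U$ of $U_r$, there is a component $\Gamma_U$ of $G_{r\epsilon}(X)$ with $[\Gamma_U]\to\Theta_r\,\mathrm{vol}|_U$ weakly in probability. If $U\ne U'$, there is $c>0$ such that $\mathrm{dist}(\Gamma_U,\Gamma_{U'})\ge c$ w.h.p.*

*Proof.* Write $\Theta_r^-(x)=\Theta^-(f(x),\nu,r)$. Regularity gives $\Theta_r=\Theta^-_r$ almost everywhere, and $\Theta_r^-$ vanishes outside $U_r$.

For an open set $B\subset\mathbb R^D$, write "$[A]\lesssim\mathfrak n$ on $B$" if $\int\psi\,d[A]\le\int\psi\,d\mathfrak n+o_{\mathbb P}(1)$ for every continuous $\psi\ge0$ with compact support in $B$. Define $\gtrsim$ similarly. Such local bounds can be combined by partitions of unity.

*Step 1: flattening.* Let $x_0\in\mathcal M$. There is a $C^1$ diffeomorphism $\Psi$ from a small cube $Q_\ell$ onto a neighborhood of $x_0$, with $\Psi(0)=x_0$ and $\Psi^{-1}(\mathcal M)\subset H$. If $x_0\notin\partial\mathcal M$, we may take $\Psi^{-1}(\mathcal M)=H\cap Q_\ell$. Its bi-Lipschitz constant can be made as close to $1$ as desired.

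Let $Y=\epsilon^{-1}\Psi^{-1}(X)$ and $L=\ell/\epsilon$. A sample of fixed size lies w.h.p. between Poisson samples of slightly smaller and slightly larger mean. Hence, given $a'>f(x_0)$, $b'>\nu$ and $\tau<1$, a small enough chart admits couplings under which, w.h.p.,
$$Y\subset\mathcal P_{a',b'},\qquad\text{and}\qquad Y\supset\mathcal P_{\tau f(x_0),\tau\nu}\cap Q_L\ \text{ if }x_0\notin\partial\mathcal M. \tag{4.4}$$

*Step 2: upper bound.* Consider a point of $X_r$ in the inner half of the chart. Its component within the chart either has more than $k_n$ points or reaches the edge of the chart. In both cases it has $\gg\log L$ points. By (4.4) and Lemma 4.1, for each $\delta>0$ and each $x_0\in\mathcal M\setminus\partial\mathcal M$,
$$[X_r]\lesssim(\Theta_r(x_0)+\delta)\,\mathrm{vol}\quad\text{on a neighborhood of }x_0. \tag{4.5}$$

Near a point outside $\mathcal M$, (T1) shows that $X_r$ is empty w.h.p. Near a point of $\partial\mathcal M$, the same comparison bounds $[X_r]$ by a multiple of volume on $\Psi(H\cap Q_\ell)$. This measure does not charge $\partial\mathcal M$. Since $\Theta_r$ is upper semicontinuous, it is a decreasing limit of continuous functions. Combining the local bounds gives
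$$[X_r]\lesssim\Theta_r\,\mathrm{vol}\quad\text{on }\mathbb R^D. \tag{4.6}$$

*Step 3: local lower bound.* Let $x_0\in U\setminus\partial\mathcal M$. Apply Proposition 4.3 with parameters $(\tau^df(x_0),\tau^D\nu,\tau r)$, where $\tau<1$ is close to $1$. Multiplying these intensities by $1/\tau$ keeps them below the lower intensities in (4.4). So by Lemma 4.1(iii) and (4.1), for each $\delta>0$ there is a component $\Gamma$ of $G_{r\epsilon}(X)$ with
$$[\Gamma]\gtrsim(\Theta_r^-(x_0)-\delta)\,\mathrm{vol}\quad\text{on a neighborhood }B\text{ of }x_0. \tag{4.7}$$
We take $\delta<\Theta_r^-(x_0)$ and $B\cap\mathcal M\subset U\setminus\partial\mathcal M$, and call $(B,\Gamma)$ a *patch*. Since $k_n=o(n)$, we have $\Gamma\subset X_r$ w.h.p.

*Step 4: gluing.* Let $(B,\Gamma)$ and $(B',\Gamma')$ be patches that overlap on $\mathcal M$. Let $c>0$ be the smaller of their constants in (4.7). Choose $x_1$ in the overlap with $\Theta_r^-(x_1)=\Theta_r(x_1)$, and take a patch $(B_1,\Gamma_1)$ at $x_1$ with $\delta<c/3$.

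By (4.5) and (4.7), $[X_r\setminus\Gamma_1]\lesssim2\delta\,\mathrm{vol}$ near $x_1$. Hence both $\Gamma$ and $\Gamma'$ meet $\Gamma_1$ w.h.p., and so $\Gamma=\Gamma'$.

The set $U\setminus\partial\mathcal M$ is connected. Therefore each patch in $U$ has, w.h.p., the same component as one fixed patch. Call this component $\Gamma_U$. Since $\Theta_r^-$ is lower semicontinuous, (4.7) gives
$$[\Gamma_U]\gtrsim\Theta_r^-\,\mathrm{vol}|_U=\Theta_r\,\mathrm{vol}|_U. \tag{4.8}$$
Together with (4.6), this proves that $[X_r]\to\Theta_r\,\mathrm{vol}$.

*Step 5: separation.* Let $F_U$ be the component of the compact set $\{r_*\le r\}$ that contains $U$. Two points of $F_U$ are joined by a path in $U_{r'}$ for every $r'>r$, so their bottleneck is at most $r$. Points in different components of $U_r$ have bottleneck at least $r$, and regularity excludes equality. Hence $F_U\cap U_r=U$, and the compact sets $F_U$ are disjoint.

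In a compact metric space, each component is the intersection of the closed-open sets containing it. So there is an open set $O\supset F_U$, contained in an arbitrarily small neighborhood of $F_U$, whose boundary avoids $\{r_*\le r\}$.

Fix $\eta>0$. Each point of $\partial O$ has a neighborhood that w.h.p. meets no component of diameter at least $\eta$. Outside $\mathcal M$ this follows from (T1). On $\mathcal M$ it follows from (4.4) and Proposition 4.2, because the expected number of offending points is $O(\epsilon^{-D})\,q(c/\epsilon)\to0$.

Cover $\partial O$ by finitely many such neighborhoods. By (4.8), w.h.p. $\Gamma_U$ meets $O$ and has diameter bounded below. Hence $\Gamma_U\subset O$ w.h.p. This proves the separation. With (4.6) and (4.8), it also proves the convergence of $[\Gamma_U]$. ∎

### 4.5 Proof of Theorem 3.4

Proposition 4.5 applies at $t$ and at a dense set of smaller radii. The map $x\mapsto\bar x$ is continuous at points of $\mathcal M$. This gives (i).

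For (ii), fix a regular $r\le t$. We claim that, for all but $o_{\mathbb P}(n^2)$ pairs in $X_t$,
$$\rho_{\ell\ell}(x,y)\le r\epsilon\iff\varrho(\iota(x),\iota(y))\le r. \tag{4.9}$$

If $x\notin X_r$, the right side fails, and the left side holds for at most $k_n$ points $y$. Such pairs contribute $O_{\mathbb P}(nk_n)$, and the same holds with $x$ and $y$ exchanged.

Now consider pairs in $X_r$. Choose finitely many components $U$ of $U_r$ that carry all but $\eta$ of the mass of $\Theta_r\,\mathrm{vol}$. By Proposition 4.5, all but $\eta n+o_{\mathbb P}(n)$ points $x\in X_r$ satisfy $x\in\Gamma_U$ and $\bar x\in U$ for one of these $U$. For two such points, each side of (4.9) says that they have the same $U$. Letting $\eta\to0$ proves the claim.

Finally, $|t\wedge a-t\wedge b|=\int_0^t|\mathbf 1_{\{a\le r\}}-\mathbf 1_{\{b\le r\}}|\,dr$. Since $|X_t|\le Cn$ w.h.p., bounded convergence gives (ii). ∎

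## 5 Consistency of LLPD Spectral Clustering

### 5.1 A Supporting Lemma

The next lemma is deterministic. It compares matrices with operators through transport maps, as in García Trillos and Slepčev (2018).

**Lemma 5.1.** *Let $\mathfrak m$ be a finite nonzero measure on a Polish space $\Omega$, and let $w:\Omega^2\to[0,1]$ be symmetric and continuous. Let $W_n$ be positive semidefinite matrices with entries in $[0,1]$, indexed by finite sets $Y_n$, and let $\iota:Y_n\to\Omega$. Suppose that*

1. *$n^{-1}\sum_{x}\delta_{\iota(x)}\to\mathfrak m$ weakly;*
2. *$n^{-2}\sum_{x,y}|W_n(x,y)-w(\iota(x),\iota(y))|\to0$;*
3. *$n^{-1}\sum_x(n/\deg(x))^{1+\gamma}$ is bounded for some $\gamma>0$.*

*Then $1/\mathcal D\in L^1(\mathfrak m)$, and $I-\mathcal L$ is compact and positive semidefinite. The normalized Laplacians of $W_n$ converge spectrally to $\mathcal L$, provided that its eigenfunctions with $\lambda<1$ are bounded and continuous.*

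*Proof.* Equip $Z=\Omega\times[0,1]$ with the product of $\mathfrak m$ and Lebesgue measure. By condition 1 and the Skorokhod coupling, there are maps $T_n:Z\to Y_n$ with two properties. Every fiber has measure $m_n=\mathfrak m(\Omega)/|Y_n|\sim1/n$, and $\iota(T_n(\xi,u))\to\xi$ in measure.

Put $w_n(z,z')=W_n(T_nz,T_nz')$. By condition 2, $w_n\to w$ in measure. Hence
$$\mathcal D_n(z):=\int w_n(z,z')\,dz'=m_n\deg(T_nz)$$
converges to $\mathcal D$ in measure. By condition 3, the functions $1/\mathcal D_n$ are uniformly integrable. So $\mathcal D_n^{-1/2}\to\mathcal D^{-1/2}$ in $L^2(Z)$. Since $0\le w_n\le1$,
$$\frac{w_n(z,z')}{\sqrt{\mathcal D_n(z)\mathcal D_n(z')}}\to\frac{w(z,z')}{\sqrt{\mathcal D(z)\mathcal D(z')}}\quad\text{in }L^2(Z^2).$$

The kernel on the left acts as $I-L_{\rm SYM}$ on functions of $T_n$, and as zero on their orthogonal complement. The kernel on the right acts in the same way as $I-\mathcal L$ on functions of $\xi$. The operators converge in norm. Hence their eigenvalues converge, as do the spectral projections at nonzero eigenvalues. Finally, $\phi\circ\iota\circ T_n\to\phi$ in $L^2(Z)$ for bounded continuous $\phi$. ∎

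If conditions 1 and 2 hold in probability, and the quantity in condition 3 is bounded in probability, then the conclusion holds in probability. Otherwise one could select a deterministic sequence of outcomes that contradicts the lemma.

### 5.2 Denoised Data

*Proof of Theorem 3.5.* Denoising keeps the components of $G_{t\epsilon}(X)$ with more than $\lceil\kappa n\rceil$ points. By Proposition 4.5, finitely many components $\Gamma_U$ contain all but $\kappa n/2$ points of $X_t$ w.h.p. Their sizes divided by $n$ converge to masses different from $\kappa$. Hence $X_{\rm den}=\bigcup_l\Gamma_{U^l}$ w.h.p.

The boundary of $U^l$ in $\mathcal M$ lies outside $U_t$, so it is null for $\Theta_t\,\mathrm{vol}$. It follows that $\Gamma_{U^l}$ and $\{x\in X_t:\bar x\in U^l\}$ differ by $o_{\mathbb P}(n)$ points. Redefine $\iota$ on these exceptional points so that it maps $X_{\rm den}$ into $\Omega$. Theorem 3.4(i) then gives condition 1 of Lemma 5.1.

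Recomputing the LLPD does not change it within a retained component. There, both $\rho_{\ell\ell}/\epsilon$ and $\varrho$ are at most $t$, apart from the exceptional points. Between different retained components, the recomputed LLPD is bounded below by a positive constant. Those weights tend to zero, and $w$ vanishes between different sets $U^l$. Since $h$ is Lipschitz, Theorem 3.4(ii) gives condition 2.

Finally, $\deg(x)\ge h(t)\kappa n$ and $\mathcal D\ge h(t)\kappa$. This gives condition 3. It also shows, through the eigenvalue equation, that the eigenfunctions are bounded and continuous. ∎

*Proof of Corollary 3.8.* A homeomorphism as in (i) preserves $r_*$, $\rho_*$ and $\mathfrak m$, and hence $\mathcal L$.

For (ii), $\mathcal L$ is a direct sum of $K$ blocks, and $\mathcal D^{1/2}$ is a null vector of each. Consider a block of mass $M$ and a function $u$ with $\mathfrak m$-average $\bar u$ on it. Since $h(t)\le w\le1$ there,
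$$\frac12\iint w\,(u(\xi)-u(\xi'))^2\,d\mathfrak m\,d\mathfrak m\ \ge\ h(t)M\int(u-\bar u)^2\,d\mathfrak m\ \ge\ h(t)\int(u-\bar u)^2\,\mathcal D\,d\mathfrak m .$$
So $\lambda_{K+1}\ge h(t)$. The eigenvalues of $L_{\rm SYM}$ lie in $[0,1]$, so a gap above $1/2$ is the largest one. ∎

### 5.3 Data Without Denoising

The only new issue is points of low degree. We control them with the following estimate, proved in Appendix A.

**Lemma 5.2.** *In the setting of Theorem 3.6, let $0<\alpha<v_df_{\min}$, and let $x_1,x_2$ be the first two sample points. For large $n$ and $0\le r\le\log n$,*
$$\mathbb P\big(\rho_{\ell\ell}(x_1,x_2)>r\epsilon\big)\le Ce^{-\alpha r^d}.$$

*Proof of Theorem 3.6.* (i) Let $R^\circ(x)$ be the least $r$ for which the component of $x$ in $G_{r\epsilon}(X)$ has more than $n/2$ points. Then $\deg(x)\ge\frac n2h(R^\circ(x))$.

If $R^\circ(x_1)>r$, then at least $n/2$ points are at LLPD more than $r\epsilon$ from $x_1$. By Markov's inequality and Lemma 5.2,
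$$\mathbb P(R^\circ(x_1)>r)\le2Ce^{-\alpha r^d}\qquad(r\le\log n).$$
In particular, $\max_xR^\circ(x)\le\log n$ w.h.p.

Under either hypothesis, we can choose $\alpha$ and $\gamma>0$ so that $r\exp((1+\gamma)r^2/s^2-\alpha r^d)$ is integrable. Then
$$\mathbb E\big[h(R^\circ(x_1))^{-1-\gamma};\ R^\circ(x_1)\le\log n\big]$$
is bounded. This gives condition 3 of Lemma 5.1.

Since $p_0(a,0,r)\to1$ as $r\to\infty$, the measure $\mathfrak m$ has total mass one. Conditions 1 and 2 follow from Theorem 3.4 on letting $t\to\infty$ through regular values.

Choose $r_1\ge\max r_*$ with $\mathfrak m(\mathcal M\times(0,r_1])\ge1/2$. Then $\mathcal D(x,r)\ge\frac12h(r\vee r_1)$, while $w((x,r),\cdot)\le h(r)$. Since $\mathcal D^{-1/2}\phi\in L^1(\mathfrak m)$, the eigenvalue equation shows that eigenfunctions are bounded and continuous.

(ii) Choose $c$ with $s^2<c<1/(\pi f_{\min})$, and put $r_n=\sqrt{c\log n}$. In a small neighborhood of a minimizer of $f$, place order $n/\log n$ disjoint balls of radius $(r_n+1)\epsilon$ centered on $\mathcal M$. Couple $X^-\subset X\subset X^+$ w.h.p., where $X^\pm$ are nested Poisson samples with means $(1\pm\delta)n$.

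Consider the event that a ball contains exactly one point of $X^+$, and that this point belongs to $X^-$ and lies within $\epsilon$ of the center. These events are independent. If $\delta$ and the neighborhood are small, each has probability at least $n^{-\beta}$ for some $\beta<1$. So the number of points with no neighbor within $r_n\epsilon$ tends to infinity in probability.

Such a point has $W_{xx}=1$ and $\sum_{y\ne x}W_{xy}\le n^{1-c/s^2}\to0$. The principal submatrix of $L_{\rm SYM}$ on any $k$ of these points therefore tends to zero. By the min–max principle, $\lambda_{k,n}\to0$. ∎

**Remark 5.3.** In the setting of Theorem 3.6, suppose instead that $\sigma/\epsilon\to\infty$. Degrees increase with $\sigma$, so Lemma 5.1 applies with $w\equiv1$ and gives $\lambda_{2,n}\to1$. Larger bandwidths therefore give a trivial limit, and $n^{-1/d}$ is the largest scale at which the limiting spectrum sees the density.

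### 5.4 The Limit Equation

We use the following theorem of Krein (1951); see also Birman and Solomyak (1970). Let $\mathfrak n$ be a finite measure on $[0,1]$ whose absolutely continuous part has density $g$. Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of the kernel $y\wedge y'$ on $L^2(\mathfrak n)$. Then
$$k\sqrt{e_k}\to\frac1\pi\int_0^1\sqrt g\,dy. \tag{5.1}$$

*Proof of Theorem 3.7.* Two points satisfy $\rho_*(x,y)\le r$ exactly when they lie in one component of $\{r_*\le r\}$. One direction was shown in Step 5 of Proposition 4.5. The other holds because a decreasing intersection of compact connected sets is connected.

Thus $\varrho(\xi,\xi')$, when it is at most $t$, is the height of the lowest common ancestor of $\xi$ and $\xi'$. So $w$ and $\mathcal D$ depend only on positions in $\mathcal T$. By the eigenvalue equation, so does every eigenfunction with $\lambda<1$.

(i) Let $\xi$ have height $r_0$, and let $\xi_r$ be its ancestor at height $r\ge r_0$. Then
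$$w(\xi,\xi')=h(t)\,\mathbf 1\{\xi'\preceq\xi_t\}+\int_{r_0}^t\mathbf 1\{\xi'\preceq\xi_r\}\,|h'(r)|\,dr,$$
where the first term is absent if $t=\infty$. In terms of $v$, the equation $\mathcal L\phi=\lambda\phi$ reads $(1-\lambda)v=\int w\,v\,\mathcal D^{-1}d\mathfrak m$. By Fubini's theorem, it is equivalent to
$$v(\xi)=h(t)J(\xi_t)+\int_{r_0}^tJ(\xi_r)\,|h'(r)|\,dr,\qquad J(\xi)=\frac1{1-\lambda}\int_{\xi'\preceq\xi}\frac v{\mathcal D}\,d\mathfrak m. \tag{5.2}$$

The first identity says that $v$ is continuous, that $v'=-|h'|J$, and that the root condition holds. The second says that (3.1) and the vertex conditions hold, as one sees by summing from the leaves upward. Since $1/\mathcal D\in L^1(\mathfrak m)$, every $\phi\in L^2$ that solves (5.2) gives a bounded $v$, and every bounded $v$ gives $\phi\in L^2$.

(ii) The map $\phi\mapsto v$ identifies the nonzero spectrum of $I-\mathcal L$ with that of the kernel $w$ on $L^2(\mathcal T,\mathfrak m/\mathcal D)$. Split $\mathcal T$ into its edges, assigning each non-root vertex to the edge above it.

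Between two different edges, $w$ is either constant or a function of the higher variable alone. So the off-diagonal blocks have rank at most one. Removing them shifts the eigenvalue counting function by a bounded amount.

On a single edge, $w=h(r)\wedge h(r')$. In the variable $y=h(r)$, the measure $\mathfrak m/\mathcal D$ is finite, and its absolutely continuous part has density $M'/(\mathcal D|h'|)$. Apply (5.1) to each edge and add the counting functions. This gives the stated limit, which is finite by the Cauchy–Schwarz inequality.

It remains to show that the limit is positive. In the flat model with $r>r_c$, consider the locations in $B(0,r)$ that are joined to infinity through Poisson points outside $B(0,r)$. Let $V$ be their $\mu_{a,b}$-measure. By considering the last point of an infinite chain in this ball, we get $1-p_0(a,b,r)=\mathbb E\,e^{-V}$. Hence $V>0$ with positive probability.

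For $\tau>1$, scaling and monotonicity give
$$p_0(a,b,\tau r)=p_0(\tau^da,\tau^Db,r)\ge1-\mathbb E\,e^{-\tau V}.$$
So the lower right derivative of $p_0$ in $r$ is at least $\mathbb E[Ve^{-V}]/r>0$. By Fatou's lemma, $M'>0$ at almost every $(F,r)$ for which $F$ meets $U_r$. Every interior point of an edge has this property. ∎

### 5.5 Comparison with Related Results

**Finite sample guarantees.** Little et al. (2020) assume that the supports of the clusters are separated. Their simplified main theorem takes $\sigma$ of order at least $n^{-1/(d+1)}$ and allows order $n^{\frac D{d+1}\frac{k_{\rm nse}}{k_{\rm nse}+1}}$ outliers. Theorem 3.5 needs no separation, allows order $n^{D/d}$ outliers, and identifies the limit of each eigenvalue.

Their results are not contained in ours. They allow curves, rough sets, thin tubes and bounded $k_{\rm nse}$, and they label every cluster point. At our scale, denoising discards a positive fraction of the cluster points.

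**Finite path exponents.** For $p<\infty$, the rescaled path distance converges to a deterministic Riemannian metric, and the Laplacian converges to an elliptic operator (García Trillos et al., 2024). At $p=\infty$ both features change. The distance keeps a random term at each endpoint, and the limit depends on $\mathcal M$ only through $(\mathcal T,\mathfrak m)$.

**Density-based methods.** Pelletier and Pudlo (2011) apply spectral clustering to an estimated level set. Hashemian (2026) relates single linkage on diffusion distances to the density hierarchy. In our setting no density is estimated and no diffusion is run. The cluster tree arises as the space on which the limit operator acts.

## 6 Conclusions and Future Directions

LLPD spectral clustering has a continuum limit at the scale of nearest neighbor distances. In that limit it computes the eigenfunctions of an operator on the cluster tree of the density. Outliers leave the limit unchanged when $\tilde n=o(n^{D/d})$. At order $n^{D/d}$, they enter only through the percolation function of the flat model.

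Three questions remain open. First, our arguments give no rates of convergence, and we expect rates to depend on near-critical percolation. Second, for $d\ge3$ we do not treat bandwidths with $\sigma n^{1/d}\to0$. Third, Theorem 3.5 takes $k_{\rm nse}$ proportional to $n$. Finding the smallest admissible $k_{\rm nse}$ requires bounds on the largest non-macroscopic component near the boundary of $U_t$.

## Appendix A. Peierls Estimates

**Lemma A.1.** *Let $\mathbb V$ be a cube in $\mathbb Z^d$, $d\ge2$, whose sites are closed independently with probability $q\le q_0(d)$. Fix $u,v\in\mathbb V$ and $j_0\ge1$. Consider the event that there are disjoint connected sets $A\ni u$ and $A'\ni v$, each with at least $j_0$ sites, that are not joined by an open path. Its probability is at most $q^{c\sqrt{j_0}}$, where $c=c(d)>0$.*

*Proof.* Let $Z$ be the union of $A'$ and all open paths starting in $A'$. Let $F$ be the component of $\mathbb V\setminus Z$ that contains $A$. Both $F$ and $\mathbb V\setminus F$ are connected. Let $\partial F$ be the set of sites of $F$ adjacent to $\mathbb V\setminus F$. Each of these sites is closed or has a closed neighbor.

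We use two standard facts about lattice cubes (Deuschel and Pisztora, 1996; Penrose, 2003, Chapter 9). The set $\partial F$ is connected when diagonal steps are allowed, and its size $j$ is at least $c\,(|F|\wedge|\mathbb V\setminus F|)^{(d-1)/d}$.

It follows that $j\ge c\sqrt{j_0}$, and that $\partial F$ lies within distance $Cj^2$ of $u$ or of $v$. There are at most $C^j$ such sets of size $j$. For each, the probability that every site is closed or has a closed neighbor is at most $(2d+1)^jq^{j/(2d+1)}$. Sum over $j$. ∎

### Proof of Lemma 5.2

*A flat estimate.* Take a Poisson process of large intensity $a$ in a cube of $\mathbb R^d$, with radius $1$. Let $j_0=j_0(d)$ be a large constant. Add two points $x,y$ at distance at least $j_0+2$ from the boundary. We claim that
$$\mathbb P(x\text{ and }y\text{ are not joined})\le Ca^2e^{-v_da}. \tag{A.1}$$

Suppose the component of $x$, formed without $y$, has diameter at most $j_0$. If it is a single point, the unit ball about $x$ is empty. Otherwise take two of its points at maximal distance. The open unit half-balls at these points, facing away from each other, are disjoint and empty. (This device is standard for random geometric graphs; see Penrose, 2003.) By the Mecke formula, the total probability is at most $(1+av_dj_0^d)^2e^{-v_da}$. The same bound holds for $y$.

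Suppose instead that both components have diameter above $j_0$ and are not joined. Tile the cube by equal closed cubic cells of diameter between $1/4$ and $1/2$. Call a cell open if it contains a Poisson point, so that cells are closed with probability at most $e^{-ca}$.

Let $A$ and $A'$ be the sets of cells that meet the edges of the two components, drawn as segments. Each is connected and has at least $j_0$ cells. They are disjoint: if two segments of length at most $1$ come within $1/2$ of each other, then some pair of their endpoints is within $\sqrt{3}/2$.

A Poisson point in a cell of $A$ is within distance $1$ of the first component, and similarly for $A'$. Points in adjacent cells are within distance $1$ of each other. So no open path joins $A$ to $A'$. By Lemma A.1, this has probability at most $e^{-v_da}$ if $j_0$ is large. This proves (A.1).

*Transfer to $\mathcal M$.* Fix a small $\delta>0$. Cover $\mathcal M$ by the open inner halves of finitely many cubical charts, each $(1+\delta)$-bi-Lipschitz. Except with probability $e^{-cn}$, every nonempty overlap of two of these sets contains one of the first $\lceil\delta n\rceil$ sample points. Condition on these points.

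Since $\mathcal M$ is connected, we can choose among them a sequence of bounded length from $x_1$ to $x_2$, with consecutive points in the inner half of a common chart. Except with probability $e^{-cn}$, the remaining sample contains a Poisson process of intensity $(1-2\delta)nf$.

In each chart, rescale so that the radius $r\epsilon/(1+\delta)$ becomes $1$. The intensity is then at least $(1-C\delta)f_{\min}r^d$. The condition on the distance to the boundary holds because $r\epsilon\to0$. Apply (A.1) to each consecutive pair. For small $\delta$ and large $r$, this gives the stated bound; the terms $e^{-cn}$ are absorbed because $r\le\log n$. Bounded values of $r$ are covered by increasing $C$. ∎
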